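# WATCHING THE BLIND SPOT IN OOD DETECTION: ONE MODULUS GIVES THE UNIVERSAL AND THE UNIFORM RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem on out-of-distribution (OOD) detection says that a rate attained on every countable mixture of hidden laws must be attained uniformly. Its proof requires data that are independent of the hidden law, and the case of wild data was left open. We remove this requirement and compute the rate. The learner may observe the hidden law through any channel. We assume that the optimal OOD risk is affine under mixing, which is automatic for consistent problems in the earlier setting and for every class containing the detector that rejects everything. Every universal rate is then a uniform rate. When the observed laws have densities with respect to a common measure, the minimax excess lies between $0.632\,\omega(\frac1{n+1})$ and $\omega(\frac1{n+1})$. Here $\omega(s)$ is the value of a game without data, in which the observed law is disclosed up to total variation $s$. Every normalized concave nondecreasing modulus occurs. With a fraction $\pi$ of OOD inputs in the wild sample, every moving blind spot among hidden laws with densities costs $\kappa/(\pi n)$, for a constant $\kappa$ of the problem. One learner meets this bound without knowing $\pi$, and against any learner a single hidden law defeats a given smaller constant at all large $n$. No capacity assumption on the detectors is used.

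> *"You see, but you do not observe."*
> — Arthur Conan Doyle, *A Scandal in Bohemia*

## 1 INTRODUCTION

An OOD detector must reject inputs from a law that is missing from its in-distribution (ID) training set. Anonymous (2026) groups the problems with a common ID law into a *fiber*. A fiber has a *moving blind spot* if its hidden laws can be handled one after another but never all together. Theorem 3.3 of that paper, which we call the mixing theorem, shows that such a fiber loses every rate when countable mixtures of its hidden laws are admitted.

A deployed system usually sees something of the hidden law: unlabeled traffic, audited cases, or noisy reports. This breaks the proof of the mixing theorem. The proof assembles one hard law from the learner's failures, and once the learner has data, each new component changes where it fails. Open Problem I.3 of Anonymous (2026) asks which rates are then possible.

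The prefix example of that paper shows what is at stake. Hidden laws live on the positive integers, and a detector rejects an initial segment. Without observations there is no rate. With $n$ hidden draws, rejecting up to the largest one misses mass at most $1/(n+1)$ on average. This argument appears to depend on the order of the integers and on clean observations. We show that convex duality supplies a suitable order for general classes and channels, and that the resulting learner is optimal up to an absolute constant.

**Main result.** Let the learner receive $n$ independent draws from $TQ$, the image of the hidden law $Q$ under a Markov kernel $T$, and suppose that the optimal OOD risk is affine under mixing. If a learner attains a rate on every countable mixture, then a *dilution* of it attains that rate uniformly (Theorem 3.1). A dilution overwrites a random part of the sample with synthetic draws. For an uninformative kernel it changes nothing, and the mixing theorem is recovered.

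Our main theorem identifies the rate (Theorem 4.5). Let $\omega(s)$ be the best worst-case excess of a learner that has no sample but is told $TQ$ up to total variation $s$. If the laws $TQ$ are dominated, the minimax excess $\mathfrak M_n$ satisfies

$$\Big(1-\big(\tfrac n{n+1}\big)^{n+1}\Big)\,\omega\big(\tfrac1{n+1}\big)\ \le\ \mathfrak M_n\ \le\ \omega\big(\tfrac1{n+1}\big)\qquad(n\ge1).$$

For each $n$, either inequality can be an equality. A universal rate $r$ is attainable exactly when $\omega(1/n)=O(r(n))$.

**Lower bounds at every time.** The hard law of the mixing theorem is hard infinitely often. We obtain one that is hard always: for any learner and any sequence $\varepsilon_n\to0$ with $\sup_n\varepsilon_n<\omega(0+)$, a single law has expected excess at least $\varepsilon_n$ for every $n$. Without observations $\omega(0+)$ is the value of the fiber, so this strengthens the earlier no-rate conclusion in its own setting. Table 1 compares the results.

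Table 1: Mixture completions of fibers with compatible windows and value $V>0$.

| Observation | Anonymous (2026) | This paper |
|---|---|---|
| none | no rate; one law is slow infinitely often | one law is slow at every $n$ |
| any channel | not covered | every universal rate is a uniform rate |
| any channel, dominated observed laws | not covered | optimal rate $\omega(1/n)$; none if $\omega(0+)>0$ |
| wild data, dominated hidden laws | upper bound for the prefix example | $\kappa/(\pi n)$ for every class, with sharp $\kappa$ |
| wild data, arbitrary hidden laws | asks whether consistency gives a rate | it need not |

**Relation to prior work.** Fibers, windows, completions, the role of affinity and the prefix example are due to Anonymous (2026). The convention for rates comes from Bousquet et al. (2021). Universal and uniform guarantees generally differ when the relevant law is observed (Hanneke & Moran, 2026; Høgsgaard et al., 2026), even on families closed under mixing, so some hypothesis such as affinity is needed. The guarantees for wild data of Blanchard et al. (2010) and Du et al. (2024) rest on complexity or regularity assumptions on the detectors.

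Describing a minimax rate by a modulus is the idea of Donoho & Liu (1991). Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) derive such descriptions by convex duality, the latter with absolute constants and indirect observations. Those results concern linear functionals, two-point moduli in Hellinger or $\chi^2$ distance and, in the duality approach, estimators that are sample averages. We borrow the duality strategy. On a compatible fiber, however, any finitely many laws share a nearly optimal detector, so two-point bounds give nothing. Our modulus is the value of a whole ball, and our learner takes a sample maximum.

The leave-one-out bound for a maximum appears in Ben-David et al. (2017) and in Appendix I.3 of Anonymous (2026). The category argument in Section 3 is that of Banach & Steinhaus (1927); see Deutsch & Hundal (2010) for rates. Fixed-distribution bounds of order $1/n$ along subsequences are given by Antos & Lugosi (1998). Slowness at every index is classical in approximation (Bernstein, 1938) and in classification (Devroye et al., 1996, Chapter 7). Our contributions are the dilution theorem, the formula for the rate, and a construction of hard mixtures that works against a learner who observes them.

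## 2 OBSERVED FIBERS

**Detectors and excess.** Fix an ID law $P$ with input marginal $P_X$ on $\mathcal X$, a nonempty detector class $\mathcal H$, and a loss with values in $[0,M]$ that vanishes on correct decisions. The class carries a sigma field for which the loss is jointly measurable in the detector and the example. A *fiber* is a nonempty family $\mathcal Q$ of hidden laws on $\mathcal X$. Its *completion* $\sigma\mathcal Q$ consists of all countable mixtures of its members, and is closed under countable mixing.

Let $a(h)$ be the ID risk of $h$ minus the infimum of that risk over $\mathcal H$. Let $R^{\rm out}_Q(h)$ be the OOD risk, which is linear in $Q$, and put $b(Q)=\inf_hR^{\rm out}_Q(h)$. We use the summed excess

$$e_Q(h)=a(h)+R^{\rm out}_Q(h)-b(Q)\in[0,B],\qquad B=2M,$$

and write $e_Q(\mu)=\int e_Q\,d\mu$ for a law $\mu$ on $\mathcal H$. The strong excess $\mathcal E_Q$ of Anonymous (2026) is the maximum of the ID and OOD excesses, so $\mathcal E_Q\le e_Q\le2\mathcal E_Q$. The two criteria have the same rates. Constants below refer to $e_Q$. The criteria coincide when $a\equiv0$, as in all our examples, which use one ID label and zero–one loss.

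The *value* of a nonempty family $\mathcal G$ is $V(\mathcal G)=\inf_\mu\sup_{Q\in\mathcal G}e_Q(\mu)$, and $V=V(\mathcal Q)$. A *window* is a nonempty finite subset of $\mathcal Q$, and it is *compatible* if its value is zero.

**Channels and rates.** A *channel* is a Markov kernel $T$ from $\mathcal X$ to a measurable space $\mathcal Z$. It is *blind* if $\mathcal Z$ is a point. *Wild data* correspond to $T_\pi Q=(1-\pi)P_X+\pi Q$ with $\pi\in(0,1]$, so $T_1$ is the identity. A learner $A$ is a sequence of Markov kernels $A_n$ from $\mathcal Z^n$ to $\mathcal H$. An independent ID sample has a fixed law on the fiber, so we count it as part of the learner's randomization. With $Z_1,\dots,Z_n$ drawn independently from $TQ$, put

$$\operatorname{err}_n(A,Q)=\mathbb E\,e_Q\big(A_n(Z_1,\dots,Z_n)\big),\qquad\mathfrak M_n=\inf_A\sup_{Q\in\sigma\mathcal Q}\operatorname{err}_n(A,Q).$$

A *rate* is a positive nonincreasing function $r$ on $(0,\infty)$ that tends to zero. A learner attains it *universally* if every $Q\in\sigma\mathcal Q$ has constants $C,c>0$ with $\operatorname{err}_n(A,Q)\le Cr(cn)$ for all $n\ge1$. It attains it *uniformly* if the constants can be chosen independently of $Q$. The experiment is *dominated* if all $TQ$, $Q\in\mathcal Q$, are absolutely continuous with respect to one $\sigma$-finite measure, which may be taken to be a probability. This holds for every countable fiber and for every countable $\mathcal Z$, and it passes to the completion.

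For a finite measure $\nu$ we write $|\nu|$ for its mass and $\nu(f)=\int f\,d\nu$. For probability laws, $\mathrm{TV}(\Lambda,\Lambda')=|(\Lambda-\Lambda')_+|$.

**Affinity.** Call the fiber *affine* if $b(\sum_kw_kQ_k)=\sum_kw_kb(Q_k)$ for all countable mixtures of laws in $\sigma\mathcal Q$. Equivalently,

$$e_{\sum_kw_kQ_k}=\sum_kw_k\,e_{Q_k}.\tag{1}$$

If $\mathcal H$ contains the detector that rejects everything, then $b\equiv0$ and every fiber is affine. The next lemma adapts Lemma 3.2 of Anonymous (2026).

**Lemma 2.1 (Compatibility).** *All windows are compatible if and only if the fiber is affine and $\inf_he_Q(h)=0$ for every $Q\in\sigma\mathcal Q$.*

*Proof.* Suppose that all windows are compatible, and let $Q=\sum_kw_kQ_k$ with $Q_k\in\mathcal Q$. Given $m$ and $\delta>0$, choose $\mu$ with $e_{Q_k}(\mu)\le\delta$ for $k\le m$. Then

$$\sum_kw_kb(Q_k)\le b(Q)\le\int(a+R_Q^{\rm out})\,d\mu\le\sum_kw_kb(Q_k)+\delta+B\sum_{k>m}w_k .$$

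Letting $m\to\infty$ and $\delta\to0$ gives $b(Q)=\sum_kw_kb(Q_k)$ and $\inf_he_Q(h)=0$. Expanding the components extends the identity to $Q_k\in\sigma\mathcal Q$. Conversely, if $Q$ is the uniform mixture of a window $F$, then (1) gives $\max_{Q'\in F}e_{Q'}\le|F|\,e_Q$. □

**The modulus.** For a probability law $\Lambda$ on $\mathcal Z$ and $s\in[0,1]$, define

$$\mathcal G(\Lambda,s)=\{Q\in\sigma\mathcal Q:\mathrm{TV}(TQ,\Lambda)\le s\},\qquad\omega(s)=\sup_\Lambda V\big(\mathcal G(\Lambda,s)\big),\tag{2}$$

where the supremum runs over nonempty balls. No sample size enters this definition.

**Lemma 2.2 (Concavity).** *On an affine fiber, $\omega$ is nondecreasing and concave, with $\omega(1)=V$. In particular $\omega(ts)\ge t\,\omega(s)$ for $t\in[0,1]$. For the blind channel, $\omega\equiv V$.*

*Proof.* The balls grow with $s$. They equal $\sigma\mathcal Q$ when $s=1$ or the channel is blind, and $V(\sigma\mathcal Q)=V$ by (1). Let $\mathcal G_i=\mathcal G(\Lambda_i,s_i)$, $i=0,1$, be nonempty. By convexity of total variation, $(1-t)\mathcal G_0+t\mathcal G_1$ lies in the ball with centre $(1-t)\Lambda_0+t\Lambda_1$ and radius $(1-t)s_0+ts_1$. By (1), for each $\mu$ the supremum of $e_Q(\mu)$ over this set is at least $(1-t)V(\mathcal G_0)+tV(\mathcal G_1)$. □

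Our running example is the *prefix fiber*. Here $\mathcal X=\{0,1,2,\dots\}$, $P_X=\delta_0$, $\mathcal Q=\{\delta_j:j\ge1\}$, and the detector $h_m$, $m\ge1$, rejects exactly $1,\dots,m-1$. Thus $e_Q(h_m)=Q\{j:j\ge m\}$. All windows are compatible, and $V=1$ because $e_{\delta_j}(\mu)=\mu\{h_m:m\le j\}\to1$ for every $\mu$.

## 3 DILUTION MAKES RATES UNIFORM

Fix $Q_0\in\sigma\mathcal Q$ and $\epsilon\in(0,1)$. The *dilution* $A^{Q_0,\epsilon}$ keeps each observation independently with probability $\epsilon$, replaces the others by fresh draws from $TQ_0$, and runs $A$ on the result.

**Theorem 3.1 (Universal rates are uniform through every channel).** *Let the fiber be affine and the channel arbitrary. If $A$ attains $r$ universally, then some dilution of $A$ attains $r$ uniformly.*

*Proof.* Give the sequence space $\Omega=(\sigma\mathcal Q)^{\mathbb N}$ the complete metric $d(x,y)=2^{-\min\{k:x_k\ne y_k\}}$, and put $\Phi(x)=\sum_{k\ge1}2^{-k}x_k\in\sigma\mathcal Q$. Suppose that $x$ and $y$ agree in their first $k$ entries. Then $|e_{\Phi(x)}-e_{\Phi(y)}|\le B2^{-k}$ by (1), and the two laws of the sample are within $n2^{-k}$ in total variation. Hence $x\mapsto\operatorname{err}_n(A,\Phi(x))$ is continuous.

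The closed sets

$$\Omega_m=\{x:\operatorname{err}_n(A,\Phi(x))\le m\,r(n/m)\text{ for all }n\}$$

cover $\Omega$. By Baire's theorem, some $\Omega_m$ contains all sequences with a certain beginning $x_1,\dots,x_k$, $k\ge1$. Put $\epsilon=2^{-k}$ and $Q_0=(1-\epsilon)^{-1}\sum_{j\le k}2^{-j}x_j$. Continuing the sequence with a constant $Q\in\sigma\mathcal Q$ shows that $Q'=(1-\epsilon)Q_0+\epsilon Q$ satisfies $\operatorname{err}_n(A,Q')\le m\,r(n/m)$.

Under $Q$, the diluted sample has law $(TQ')^{\otimes n}$. Also $e_Q\le e_{Q'}/\epsilon$ by (1). Therefore $\operatorname{err}_n(A^{Q_0,\epsilon},Q)\le(m/\epsilon)\,r(n/m)$ for all $n$ and $Q$. □

This contains the mixing theorem. A blind learner with a universal rate makes every window compatible, so the fiber is affine by Lemma 2.1, and a blind learner equals its dilutions.

With observations, the learner may really have to change. On the prefix fiber with the identity channel, output $h_{J+1}$, where $J$ is the largest observation, unless all $n$ observations exceed $n$; in that case output $h_1$. The error is at most $\frac1{n+1}+Q\{j:j>n\}^n=O(1/n)$ for each fixed $Q$, but it equals one on $\delta_{n+1}$.

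## 4 THE RATE IS THE MODULUS

Throughout this section the fiber is affine. We use the minimax theorem of Fan (1953) in the following form. *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. If $g:X\times Y\to\mathbb R$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yg=\sup_y\min_xg$.*

**A common part.** Both bounds depend on one fact: hard laws can be chosen so that their observed laws nearly contain a measure $\gamma$ that is fixed before the detectors are known. For a finite measure $\nu$ on $\mathcal Z$, let

$$\Delta_\nu(Q)=|(TQ-\nu)_+|=\max_{0\le\varphi\le1}\big[TQ(\varphi)-\nu(\varphi)\big]\in[0,1].$$

This is a convex function of $Q$.

**Lemma 4.1 (Common part).** *Let $\mathcal G\subset\sigma\mathcal Q$ be nonempty and convex, with $\Delta_\nu\le s\le1$ on $\mathcal G$. Let $\lambda\ge0$, and suppose that*

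$$\inf_\mu\sup_{Q\in\mathcal G}\big[e_Q(\mu)-\lambda\Delta_\nu(Q)\big]>v.$$

*Then there are $t\in[0,s]$ and a measure $\gamma$ of mass $1-t$ with the following property. For every nonempty finite set $F$ of laws on $\mathcal H$ and every $\eta>0$, some $Q\in\mathcal G$ satisfies*

$$|(\gamma-TQ)_+|\le\eta,\qquad e_Q(\mu)\ge v+\lambda(t-\eta)\quad\text{for all }\mu\in F.$$

*Proof.* Fix $F$. Apply the minimax theorem to $\sum_{\mu\in F}p_\mu e_Q(\mu)-\lambda\Delta_\nu(Q)$, with $p$ in the probability simplex on $F$ and $Q\in\mathcal G$. A mixture of laws on $\mathcal H$ is again such a law, so the value exceeds $v$. Hence one $Q_F\in\mathcal G$ has $e_{Q_F}(\mu)\ge v+\lambda\Delta_\nu(Q_F)$ for all $\mu\in F$.

Let $U_F$ be the set of $f\in L^2(\nu)$ with $0\le f\le1$ and $\nu(f)\ge1-s$ for which some $Q\in\mathcal G$ satisfies

$$f\nu\le TQ,\qquad e_Q(\mu)\ge v+\lambda\big(1-\nu(f)\big)\quad\text{for all }\mu\in F.$$

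The set $U_F$ contains the density of $TQ_F\wedge\nu$, a measure of mass $1-\Delta_\nu(Q_F)$. It is bounded, and it is convex by (1). Its norm closure is therefore weakly compact. Since $U_{F\cup F'}\subset U_F\cap U_{F'}$, these closures have a common point $f_*$.

Put $\gamma=f_*\nu$ and $t=1-\nu(f_*)$. Every $f\in U_F$ has $1-s\le\nu(f)\le1$, so $t\in[0,s]$. Given $F$ and $\eta$, choose $f\in U_F$ with $\|f-f_*\|_{L^1(\nu)}\le\eta$. The law $Q$ that witnesses $f\in U_F$ has both required properties. □

**Hiding a mixture from its observer.** Common parts let us predict most of the learner's data before the later components of a mixture have been chosen.

**Proposition 4.2 (Condensation under observation).** *Let $(w_k)$ be probability weights, $s_k\in[0,1]$, $N_k\in\mathbb N$ and $\theta\in(0,1)$. Put $S_k=\sum_{j\ge k}w_js_j$. For every learner $A$ there is one $Q_*\in\sigma\mathcal Q$ such that*

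$$\operatorname{err}_n(A,Q_*)\ \ge\ \theta\sum_{k:\,N_k\ge n}w_k\,\omega(s_k)\,(1-S_k)^n\qquad\text{for every }n\ge1.\tag{3}$$

*Proof. Common parts.* Fix $\theta'\in(\theta,1)$. For each $k$ there is a measure $\gamma_k$ of mass $1-s_k$ such that, for every nonempty finite $F$ and $\eta>0$, some $Q\in\sigma\mathcal Q$ satisfies

$$|(\gamma_k-TQ)_+|\le\eta,\qquad\min_{\mu\in F}e_Q(\mu)\ge\theta'\omega(s_k).\tag{4}$$

If $\omega(s_k)=0$, take $\gamma_k=(1-s_k)TQ$ for any fixed $Q$. Otherwise choose a ball $\mathcal G(\Lambda,s_k)$ with value above $\theta'\omega(s_k)$, apply Lemma 4.1 with $\nu=\Lambda$ and $\lambda=0$, and scale $\gamma$ down to mass $1-s_k$.

Call $k$ *active* if $\omega(s_k)(1-S_k)>0$. Only active indices contribute to (3). Choose $\eta_1\ge\eta_2\ge\dots>0$ with

$$BN_k\eta_k\le(\theta'-\theta)\,\omega(s_k)(1-S_k)^{N_k}\qquad\text{for active }k.$$

*Construction.* Given $Q_1,\dots,Q_{k-1}$, form the measure

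$$\Gamma_k=\sum_{j<k}w_j\,TQ_j+\sum_{j\ge k}w_j\gamma_j,\qquad|\Gamma_k|=1-S_k.$$

For active $k$, let $F_k$ consist of the output laws of $A_n$, $n\le N_k$, on independent draws from $\Gamma_k/(1-S_k)$. For inactive $k$, let $F_k$ be any singleton. Choose $Q_k$ by (4) with $F=F_k$ and $\eta=\eta_k$. Finally set $Q_*=\sum_kw_kQ_k$.

*Comparison.* By construction, $|(\Gamma_k-TQ_*)_+|\le\sum_{j\ge k}w_j\eta_j\le\eta_k$. The measure $(\Gamma_k\wedge TQ_*)^{\otimes n}$ lies below both $\Gamma_k^{\otimes n}$ and $(TQ_*)^{\otimes n}$, and its mass is at least $|\Gamma_k|^n-n\eta_k$. So for active $k$ and $n\le N_k$,

$$\begin{aligned}\int e_{Q_k}(A_n(z))\,d(TQ_*)^{\otimes n}(z)&\ge\int e_{Q_k}(A_n(z))\,d\Gamma_k^{\otimes n}(z)-Bn\eta_k\\&\ge\theta'\omega(s_k)(1-S_k)^n-Bn\eta_k\\&\ge\theta\,\omega(s_k)(1-S_k)^n.\end{aligned}$$

Multiply by $w_k$ and sum, using (1) and the nonnegativity of the omitted terms. □

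**Alarms.** For the upper bound, we pair randomized detectors $\mu_j$ with tests $\varphi_j$ on the observation space. A law that hurts $\mu_j$ must often trigger $\varphi_j$, while the tests fade at each fixed observation.

**Proposition 4.3 (A sequence of alarms).** *Let the experiment be dominated, and suppose that $\omega(t)\le u+\lambda t$ on $[0,1]$, with $\lambda>0$. For every $\delta>0$ there are laws $\mu_j$ on $\mathcal H$ and measurable $\varphi_j:\mathcal Z\to[0,1]$, $j\ge1$, such that $\varphi_j\to0$ everywhere and*

$$e_Q(\mu_j)\le u+\delta+\lambda\,TQ(\varphi_j)\qquad\text{for all }j\text{ and all }Q\in\sigma\mathcal Q.\tag{5}$$

*Proof.* We first show that every finite measure $\nu$ satisfies

$$\inf_\mu\sup_{Q\in\sigma\mathcal Q}\big[e_Q(\mu)-\lambda\Delta_\nu(Q)\big]\le u.\tag{6}$$

Otherwise Lemma 4.1 applies with $\mathcal G=\sigma\mathcal Q$, $s=1$ and some $v>u$. Let $\gamma$ and $t$ be as there, and choose a probability law $\Lambda\ge\gamma$. If $|(\gamma-TQ)_+|\le\eta$, then $|\Lambda\wedge TQ|\ge1-t-\eta$, so $\mathrm{TV}(TQ,\Lambda)\le\min\{1,t+\eta\}$. Taking $F=\{\mu\}$ for each $\mu$ gives

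$$v+\lambda(t-\eta)\le\omega(\min\{1,t+\eta\})\le u+\lambda(t+\eta).$$

This is false for small $\eta$, which proves (6).

Let $\nu_0$ be a dominating probability. By (6) with $\nu=2^j\nu_0$, some $\mu_j$ has

$$\sup_{Q\in\sigma\mathcal Q}\ \min_{0\le\varphi\le1}\big[e_Q(\mu_j)-\lambda\,TQ(\varphi)+\lambda2^j\nu_0(\varphi)\big]\le u+\delta.$$

The tests form a weak\* compact convex subset of $L^\infty(\nu_0)$. The bracket is affine in each variable, and it is weak\* continuous in $\varphi$ because $TQ\ll\nu_0$. By the minimax theorem, a single $\varphi_j$ keeps it at most $u+\delta$ for all $Q$. This gives (5).

It also gives $\nu_0(\varphi_j)\le2^{-j}(u+\delta+\lambda)/\lambda$. Hence $\sum_j\varphi_j<\infty$ outside a $\nu_0$-null set. Setting all tests to zero on that set preserves (5). □

Given such a sequence, the *record learner* draws independent uniform variables $U_i\in(0,1]$ and assigns each observation the finite level

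$$J_i=\max\big(\{0\}\cup\{j:\varphi_j(Z_i)\ge U_i\}\big).$$

It outputs a draw from $\mu_{J+1}$, where $J=\max_{i\le n}J_i$.

**Lemma 4.4 (Records).** *If the observations are independent with any common law $\Lambda$, then $\mathbb E\,\Lambda(\varphi_{J+1})\le1/(n+1)$.*

*Proof.* Add an independent pair $(Z_{n+1},U_{n+1})$. For each $j$ we have $\Lambda(\varphi_j)=\mathbb P\{\varphi_j(Z_{n+1})\ge U_{n+1}\}\le\mathbb P\{J_{n+1}\ge j\}$. The expectation is thus at most $\mathbb P\{J_{n+1}>J\}$. The $n+1$ levels are exchangeable, and at most one of them exceeds all the others. □

**Theorem 4.5 (Main theorem).** *Let the fiber be affine and the channel arbitrary. Put $c_n=1-(\frac n{n+1})^{n+1}>0.632$ and $\kappa_T=\sup_{0<s\le1}\omega(s)/s\in[V,\infty]$.*

1. *For every $n\ge1$, $\mathfrak M_n\ge c_n\,\omega(\frac1{n+1})$. If the experiment is dominated, then also $\mathfrak M_n\le\omega(\frac1{n+1})$.*
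2. *Let $r$ be a rate. If $\omega(1/n)=O(r(n))$ and the experiment is dominated, some learner attains $r$ uniformly. If $\omega(1/n)\ne O(r(n))$, every learner has one $Q_*\in\sigma\mathcal Q$ such that, for all $C,c>0$, $\operatorname{err}_n(A,Q_*)>Cr(cn)$ infinitely often.*
3. *For every learner and every $\kappa'<\kappa_T$, one $Q_*\in\sigma\mathcal Q$ has $\operatorname{err}_n(A,Q_*)\ge\kappa'/n$ for all large $n$.*
4. *For every learner and every positive sequence $\varepsilon_n\to0$ with $\sup_n\varepsilon_n<\omega(0+)$, one $Q_*\in\sigma\mathcal Q$ has $\operatorname{err}_n(A,Q_*)\ge\varepsilon_n$ for every $n\ge1$.*

*Proof. Part 1.* In Proposition 4.2 take $s_k=s$, $N_k=n$, and $w_k=1/m$ for $k\le m$, with the other weights zero. The right side of (3) is a Riemann sum. Letting $m\to\infty$ and $\theta\to1$ gives

$$\mathfrak M_n\ge\omega(s)\int_0^1(1-sx)^n\,dx=\omega(s)\,\frac{1-(1-s)^{n+1}}{s(n+1)}\qquad(0<s\le1).\tag{7}$$

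The choice $s=1/(n+1)$ is the lower bound.

For the upper bound, Lemma 2.2 gives a line $u+\lambda_0t$ with $\lambda_0\ge0$ that lies above $\omega$ and touches it at the interior point $1/(n+1)$. Apply Proposition 4.3 with $\lambda=\lambda_0+\delta$. By Lemma 4.4, on every $Q$ the record learner has error at most $u+\delta+\lambda/(n+1)\le\omega(\frac1{n+1})+2\delta$. Let $\delta\to0$.

*Part 2.* For the first claim, use at time $n$ a rule whose worst-case error is within $r(n)$ of $\mathfrak M_n$.

For the second, suppose that $A$ attains $r$ universally. Theorem 3.1 and part 1 give $C,c>0$ with $\omega(\frac1{n+1})\le Cr(cn)$ for all $n$. Given an integer $m\ge1$, take $n=\lceil m/c\rceil$. Then $cn\ge m$ and $n+1\le(2+1/c)m$, so Lemma 2.2 yields $\omega(1/m)\le(2+1/c)\,C\,r(m)$. Thus if $\omega(1/n)\ne O(r(n))$, some $Q_*$ admits no valid constants $C,c$. Each pair must fail infinitely often, since finitely many failures could be removed by enlarging $C$.

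*Part 3.* Choose $s\in(0,1]$ and $\theta,q\in(0,1)$ with $\theta q\,\omega(s)/s>\kappa'$. Put $\tau_k=q^{k-1}$, $w_k=(1-q)\tau_k$, $s_k=s$ and $N_k=\lceil\tau_k^{-2}\rceil$. Then $S_k=s\tau_k$, and for $k\ge2$,

$$w_k(1-S_k)^n\ge q\int_{\tau_k}^{\tau_{k-1}}(1-sx)^n\,dx.$$

For $n\ge2$, the indices with $\tau_k\le n^{-1/2}$ have $k\ge2$ and $N_k\ge n$, and their intervals cover $(0,n^{-1/2}]$. So (3) gives

$$\operatorname{err}_n(A,Q_*)\ge\theta q\,\frac{\omega(s)}s\cdot\frac{1-(1-sn^{-1/2})^{n+1}}{n+1},$$

which exceeds $\kappa'/n$ for all large $n$.

*Part 4.* Put $v=\sup_n\varepsilon_n$, and choose $\theta<1$ with $\theta^2\omega(0+)\ge v$. Let $w_k=2^{-k}$. Choose $0=N_0<N_1<\cdots$ with $\varepsilon_n\le v2^{-k}$ for $n>N_k$. Then choose decreasing $s_k\in(0,1)$ with $(1-s_k)^{N_k}\ge\theta$. We have $S_k\le s_k$ and $\omega(s_k)\ge\omega(0+)$. For $N_{k-1}<n\le N_k$, (3) now gives

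$$\operatorname{err}_n(A,Q_*)\ge\theta^2\omega(0+)\sum_{j\ge k}2^{-j}\ge v\,2^{-(k-1)}\ge\varepsilon_n.\qquad\square$$

A dominated experiment on an affine fiber therefore has three regimes. If $V=0$, every rate is attained without data. If $V>0=\omega(0+)$, the optimal universal and uniform rates are both $\omega(1/n)$, which is at least $V/n$. If $\omega(0+)>0$, there is no rate. The threshold $\omega(0+)$ in part 4 cannot be raised, because $\mathfrak M_n\to\omega(0+)$.

## 5 WILD DATA AND THE POSSIBLE RATES

For wild data the modulus has a finite slope at zero, whatever the detector class and however the hidden laws overlap with the ID law.

**Theorem 5.1 (Wild data).** *Let the fiber be affine, and let its hidden laws have densities with respect to one $\sigma$-finite measure. Exactly one of the following holds.*

1. *Some window is incompatible. For every $\pi$, no learner is consistent on $\sigma\mathcal Q$.*
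2. *All windows are compatible and $V>0$. There are a constant $\kappa\in[V,4M]$ and a learner, neither depending on $\pi$, with*
$$\operatorname{err}_n(A,Q)\le\frac\kappa{\pi n}\qquad\text{for all }n\ge1,\ \pi\in(0,1],\ Q\in\sigma\mathcal Q.$$
*For every learner, every $\pi$ and every $\kappa'<\kappa$, one $Q_*\in\sigma\mathcal Q$ has error at least $\kappa'/(\pi n)$ for all large $n$.*
3. *$V=0$. Every rate is attained uniformly without data.*

*Proof.* In case 1, Lemma 2.1 gives a mixture on which the excess of all detectors is bounded away from zero. Case 3 follows from $V(\sigma\mathcal Q)=0$.

In case 2, write $\omega_\pi$ for the modulus of $T_\pi$, and put $\kappa=\sup_{s>0}\omega_1(s)/s\ge V$. Both $R_Q^{\rm out}(h)$ and $b(Q)$ are $M$-Lipschitz in total variation. Two laws in a ball of radius $s$ for the identity channel are within $2s$ of each other, and each has detectors of arbitrarily small excess by Lemma 2.1. Hence

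$$\omega_1(s)\le4Ms,\tag{8}$$

and $\kappa\le4M$.

At time $n$, apply Proposition 4.3 to the identity channel with $u=0$, $\lambda=\kappa$ and $\delta=\kappa/(n(n+1))$. Run the resulting record learner on the wild sample. Since $Q\le T_\pi Q/\pi$, Lemma 4.4 with $\Lambda=T_\pi Q$ bounds its error by

$$\delta+\frac\kappa\pi\,\mathbb E\,T_\pi Q(\varphi_{J+1})\le\frac\kappa{n(n+1)}+\frac\kappa{\pi(n+1)}\le\frac\kappa{\pi n}.$$

Finally, $\mathrm{TV}(T_\pi Q,T_\pi\Lambda)=\pi\,\mathrm{TV}(Q,\Lambda)$ gives $\omega_\pi(\pi s)\ge\omega_1(s)$. Thus $\kappa_{T_\pi}\ge\kappa/\pi$, and part 3 of Theorem 4.5 supplies the lower bound. □

This settles Open Problem I.3 of Anonymous (2026) for completions of dominated affine fibers. These include the completion of every countable fiber with a moving blind spot.

**Proposition 5.2 (Both constants are optimal).** *On the prefix fiber, $\kappa=1$. For each $n$, the upper bound in part 1 of Theorem 4.5 is an equality for $\pi=1$, and the lower bound is an equality for $\pi=1/(n+1)$.*

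*Proof.* For the identity channel, every $Q\in\mathcal G(\Lambda,s)$ has $e_Q(h_m)\le s+\Lambda\{j:j\ge m\}$. So $\omega_1(s)\le s$, and equality follows from Lemma 2.2 and $V=1$. Taking $s=1$ in (7) gives $\mathfrak M_n\ge\frac1{n+1}=\omega_1(\frac1{n+1})$.

For $\pi=1/(n+1)$ we have $\omega_\pi(\pi)\ge\omega_1(1)=1$. Let $N\sim\mathrm{Bin}(n,\pi)$ count the hidden draws. Rejecting up to the largest observation has error at most

$$\mathbb E\,\frac1{N+1}=\frac{1-(1-\pi)^{n+1}}{\pi(n+1)}=c_n.\qquad\square$$

For other channels, concavity is the only restriction on the rate, even with the prefix detectors.

**Proposition 5.3 (Every modulus occurs).** *Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\psi(1)=1$. For the prefix detectors there are a countable compatible fiber and a channel with $\omega=\psi$ on $(0,1]$.*

*Proof.* The function $\psi$ is continuous on $(0,1]$, and $\psi(t)\ge t$. Let $(t_m)_{m\ge2}$ list each rational in $(0,1]$ infinitely often, and take the hidden laws

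$$Q_m=(1-\psi(t_m))\,\delta_1+\psi(t_m)\,\delta_m.$$

The channel reports a point $m\ge2$ with probability $t_m/\psi(t_m)$, and in all other cases reports a blank $*$. Thus $TQ_m=(1-t_m)\delta_*+t_m\delta_m$.

For rational $t$, the ball $\mathcal G(\delta_*,t)$ contains laws $Q_m$ with $t_m=t$ and $m$ arbitrarily large. Along them, $e_{Q_m}(\mu)\ge\psi(t)\,\mu\{h_j:j\le m\}\to\psi(t)$. By monotonicity and continuity, $\omega\ge\psi$ on $(0,1]$.

Conversely, given $\Lambda$ and $\delta>0$, choose $j\ge2$ with $\Lambda\{m:m\ge j\}\le\delta$. Any $Q=\sum_mw_mQ_m$ in $\mathcal G(\Lambda,s)$ has $\sum_{m\ge j}w_mt_m\le s+\delta$. Jensen's inequality and $\psi(0)\ge0$ give

$$e_Q(h_j)=\sum_{m\ge j}w_m\psi(t_m)\le\psi(\min\{1,s+\delta\}).$$

Let $\delta\to0$. □

In particular, $n^{-\alpha}$ is an optimal universal rate for every $\alpha\in(0,1]$. So is $1/(2+\log n)$, by the choice $\psi(t)=2/(2+\log(1/t))$.

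## 6 DISCUSSION

**What observation provides.** The record learner never estimates the hidden law. It only checks how far along a sequence of alarms the sample reaches. By Theorem 4.5, in a dominated experiment on an affine fiber, no other use of the sample improves the worst-case guarantee by more than a factor $1/c_n<1.59$. Sections 3 and 4 use only that the excess is measurable, bounded, nonnegative and satisfies (1). Their results therefore also hold for the AUC excess and for the excess at a fixed OOD proportion, whenever the corresponding optimum is affine.

**Boundaries.** Neither hypothesis can simply be removed. Both examples use detector classes from Appendix G of Anonymous (2026).

*Affinity.* Take one ID point, two other points $\pm1$, and two detectors, each rejecting exactly one of $\pm1$. Use the identity channel and all hidden laws on $\{\pm1\}$. If $Q\{1\}=(1+d)/2$, the wrong detector has excess $|d|$. By Hoeffding's inequality, rejecting the more frequent point has error at most $|d|\exp(-nd^2/2)$, an exponential universal rate. For $d=\pm1/(2\sqrt n)$, the two sample laws have relative entropy at most one, and hence total variation at most $2^{-1/2}$ by Pinsker's inequality. So $\mathfrak M_n\ge(1-2^{-1/2})/(4\sqrt n)$, and the conclusion of Theorem 3.1 fails.

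*Domination.* Put the ID law at a point outside $[0,1]$. Let the detectors reject finite subsets of $[0,1]$, parameterized by increasing tuples with their Borel sigma field, and let $\mathcal Q$ consist of the point masses in $[0,1]$. This is the problem of Ben-David et al. (2017), for which Hart (2019) ruled out Borel learners with uniform guarantees. All windows are compatible, so (8) still holds. Rejecting the observed points of $[0,1]$ has error $\sum_xQ\{x\}(1-\pi Q\{x\})^n\to0$ for every $Q\in\sigma\mathcal Q$.

Nevertheless $\mathfrak M_n=1$. Let $Q$ be uniform on $m$ independent Lebesgue-uniform points. With probability at least $1-n/m$, a test draw uses an index absent from the sample. On that event it is uniform and independent of the finite rejection set, so it is accepted almost surely. Letting $m\to\infty$ proves the claim. The upper bound of Theorem 4.5 thus fails here, and Theorem 3.1 shows that there is no universal rate. Consistency with wild data does not imply a rate, which answers the yes-or-no question in Open Problem I.3.

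**Open problems.** We do not classify rates on fibers that are not affine, where ordinary estimation returns. For undominated affine fibers, Theorem 3.1 reduces universal rates to $\mathfrak M_n$, but we have no formula for $\mathfrak M_n$. The alarms come from a compactness argument, and computing them for a given class is a separate question.

**Takeaway.** On an affine fiber, universal rates remain uniform whatever channel the learner observes. Under domination, the rate is the cost of the blind spot that remains when the observed law is known to within $1/n$.
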